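# Sharp fluctuation bounds for the weak convergence of parallel and cyclic split equality algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel, cyclic and mixed projection algorithms for the consistent multiple-set split equality problem converge weakly, but in general neither in norm nor at a uniform rate. We show that their convergence nevertheless obeys a uniform quantitative law. Let $R$ be the initial distance to the solution set. Take fixed weights, and self-adaptive step sizes with a fixed relative margin below their upper limit. Along the parallel algorithm, every linear functional of norm one then changes by $\varepsilon$ at most $O(R^2/\varepsilon^2)$ times, however long each change takes. The constant does not depend on the dimension, the sets, their number or the operator norms. If $q$ sets are visited cyclically and the step sizes are also bounded below, the bound is $O(qR^2/\varepsilon^2)$. Both orders are attained. The functionals have finite $\sigma$-variation for all $\sigma>2$, and may have infinite $2$-variation. No such bound holds for general firmly nonexpansive operators. For the Cesàro means of any nonexpansive mapping with a fixed point, however, we prove the bound $30R^2/\varepsilon^2$, a quantitative form of Baillon's ergodic theorem of optimal order.

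**MSC:** 47H09; 47H25; 47J25; 90C25

**Keywords:** Multiple-set split equality problem; Weak convergence; Fluctuations; Jump inequality; Self-adaptive step size; Nonlinear ergodic theorem

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $C_i\subset H_1$ and $Q_j\subset H_2$ be nonempty closed convex sets. The multiple-set split equality problem (MSEP) asks for

$$x^*\in\bigcap_{i=1}^pC_i,\qquad y^*\in\bigcap_{j=1}^rQ_j\quad\text{with}\quad Ax^*=By^*.\tag{1.1}$$

The case $p=r=1$ is due to Moudafi [1]. If the sets are given as fixed-point sets of operators $U_i$ and $T_j$, one speaks of the multiple-set split equality common fixed-point problem (MSECFP).

Zhao and Zong [2] gave a parallel, a cyclic and two mixed algorithms for the MSECFP of firmly quasi-nonexpansive operators, with step sizes computed from the iterates instead of $\|A\|$ and $\|B\|$. Under a demiclosedness assumption they proved weak convergence of $z_n=(x_n,y_n)$, that is, convergence of every measurement $\langle z_n,e\rangle$. Bregman's theorem on cyclic projections [3], Bruck's theorem on convex gradient flows [4] and Baillon's ergodic theorem [5] have the same form.

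The two obvious ways of strengthening such a conclusion are closed. Norm convergence fails for alternating projections (Hundal [6]), for averaged projections (Bauschke, Matoušková and Reich [7]) and for Cesàro means (see Bauschke and Tung [8]). Two lines meeting at a small angle show that there is no uniform rate. What quantitative information does weak convergence carry, then?

For martingales and linear ergodic averages, which also have no uniform rate, the answer is a bound on the number of *fluctuations*. See Lépingle [9], Bourgain [10] and Avigad and Rute [11]. For nonlinear iterations, the closest results known to us are of three kinds.

- Kohlenbach [12] obtained a rate of metastability, which is weaker than a fluctuation bound, for Baillon's theorem. Kohlenbach, Leuştean and Nicolae [13] obtained such rates for Fejér monotone sequences under compactness assumptions.
- Convex gradient curves and several algorithms are self-contracted, and hence have finite length in $\mathbb R^d$ [14–16]. The constants in these results grow at least exponentially with $d$.
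- Güntürk and Thao [17] bounded the length of projection orbits for subspaces under a regularity assumption.

Let $N_\varepsilon$ be the largest number of non-overlapping time intervals over which $\langle z_n,e\rangle$ changes by at least $\varepsilon$, where $\|e\|=1$. For the consistent MSEP, we determine the worst-case order of $N_\varepsilon$ for small $\varepsilon/R$, without compactness or regularity assumptions:

$$\frac{R^2}{\varepsilon^2}\quad\text{(parallel algorithm)},\qquad\frac{qR^2}{\varepsilon^2}\quad\text{(cyclic and mixed algorithms)}.\tag{1.2}$$

Here $R$ is the initial distance to the solution set and $q$ is the length of the longest cycle. The constants depend only on the step-size margin, on how much the weights vary and, in the second case, on a lower bound for the step sizes. Thus the four algorithms, which have the same qualitative theory, differ quantitatively.

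The familiar estimate $\sum_n\|z_{n+1}-z_n\|^2=O(R^2)$ does not give (1.2), since it only counts changes made in one step. Indeed, that estimate holds for the MSECFP, where we show that $N_\varepsilon$ has no uniform bound even in the plane. Our proof instead compares the orbit with its own points. As applications, we obtain dimension-free fluctuation bounds for the theorems of Bregman, Bruck and Baillon, and for the accelerated proximal gradient method.

## 2 Preliminaries

### 2.1 Concepts

We write $H$ for a real Hilbert space, $P_C$ for the metric projection onto $C$, and $d(x,C)=\|x-P_Cx\|$. An operator $U$ is firmly nonexpansive if $2U-I$ is nonexpansive. It is firmly quasi-nonexpansive if its fixed-point set $F(U)$ is nonempty and $\langle Ux-w,x-Ux\rangle\ge0$ for all $x\in H$ and $w\in F(U)$. The Cesàro means of $\{x_n\}$ are $\bar x_n=(x_0+\dots+x_n)/(n+1)$.

**Definition 2.1** For a finite or infinite sequence $\{s_n\}$ in a normed space, $N_\varepsilon(s_n)$ is the supremum of all $N$ for which there are indices

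$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N\tag{2.1}$$

with $\|s_{n_l}-s_{m_l}\|\ge\varepsilon$ for every $l$. The $\sigma$-variation $V_\sigma(s_n)$ is the supremum of $(\sum_l\|s_{n_l}-s_{m_l}\|^\sigma)^{1/\sigma}$ over all systems (2.1). We call $V_1$ simply the variation. For a sequence in $H$, put

$$J(z_n)=\sup\{\varepsilon^2N_\varepsilon(\langle z_n,e\rangle):\ \varepsilon>0,\ \|e\|=1\}.$$

If $J(z_n)<\infty$, then $\{z_n\}$ is weakly Cauchy and hence weakly convergent.

### 2.2 Mathematical model

For $z=(x,y)\in H_1\times H_2$ put $Gz=Ax-By$. Let $S$ be the solution set of (1.1) and $R=d(z_0,S)$. For the MSEP, the four algorithms of [2] have the following common form.

**Algorithm 2.1** Given $z_0=(x_0,y_0)$, set $z_{n+1}=z_n-\tau_n(u_n,v_n)$, where

$$u_n=\sum_{i=1}^p\alpha_n^i(x_n-P_{C_i}x_n)+A^*Gz_n,\qquad v_n=\sum_{j=1}^r\beta_n^j(y_n-P_{Q_j}y_n)-B^*Gz_n,$$

and $(\alpha_n^i)_i$, $(\beta_n^j)_j$ are probability vectors.

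The family $\{C_i\}$ is treated *cyclically* if $\alpha_n^i=1$ for $i=i(n):=(n\bmod p)+1$, and likewise for $\{Q_j\}$. The parallel, mixed and cyclic algorithms treat neither, one and both of the families cyclically. We use the following assumptions.

**(A1)** $S\ne\emptyset$.

**(A2)** For some $\delta\in(0,1)$, we have $0<\tau_n\le(1-\delta)\min\{1,\rho_n\}$. Here $\rho_n=\|Gz_n\|^2/\|G^*Gz_n\|^2$, with $\rho_n=\infty$ if $Gz_n=0$.

**(A3)** For some $\kappa\ge1$, the weights of each family not treated cyclically satisfy $\alpha_n^i\le\kappa\alpha_k^i$, respectively $\beta_n^j\le\kappa\beta_k^j$, for all indices.

The step-size rule of [2] satisfies (A2) and has $\inf_n\tau_n>0$. Fixed weights satisfy (A3) with $\kappa=1$, and weights bounded below by $\omega>0$ satisfy it with $\kappa=1/\omega$.

### 2.3 Lemmas

The first lemma makes quantitative Opial's device [18] of comparing the distances to two reference points.

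**Lemma 2.1** *Let $\{w_i\}\subset H$ have diameter at most $D$.*

(i) *Suppose there are reals $c_i$ such that, for every $j$, the sequence $f_j(i)=2\langle w_i,w_j\rangle-c_i$, $i\le j$, has variation at most $W$. Then $J(w_i)\le D^2+2W$.*

(ii) *If $\sum_{i<j}\bigl(\|w_{i+1}-w_j\|^2-\|w_i-w_j\|^2\bigr)^+\le V$ for every $j$, then $J(w_i)\le3D^2+4V$.*

*Proof* (i) Take a system (2.1) and choose signs so that $\Delta_l=\pm(w_{n_l}-w_{m_l})$ satisfies $\langle\Delta_l,e\rangle\ge\varepsilon$. For $l<k$,

$$\pm2\langle\Delta_l,\Delta_k\rangle=[f_{n_k}(n_l)-f_{n_k}(m_l)]-[f_{m_k}(n_l)-f_{m_k}(m_l)].$$

Hence $2\sum_{l<k}|\langle\Delta_l,\Delta_k\rangle|\le2W$ for each $k$. Therefore

$$N^2\varepsilon^2\le\Bigl\|\sum_l\Delta_l\Bigr\|^2\le N(D^2+2W).$$

(ii) The sequence $\|w_i-w_j\|^2$, $i\le j$, lies in $[0,D^2]$ and its increases add up to at most $V$. Its variation is thus at most $D^2+2V$. Apply (i) with $c_i=\|w_i\|^2$. □

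**Lemma 2.2** *Let $s_0,\dots,s_m$ be real, $\tilde s_0=s_0$ and $\tilde s_k=(1-\lambda_k)\tilde s_{k-1}+\lambda_ks_k$ with $\lambda_k\in[0,1]$. Then $V_1(\tilde s_k)\le V_1(s_k)$.*

*Proof* If $\{s_k\}$ is nondecreasing, so is $\{\tilde s_k\}$, and $\tilde s_m\le s_m$. In general, write $\{s_k\}$ as a difference of two nondecreasing sequences whose variations add up to $V_1(s_k)$. □

**Lemma 2.3** *Suppose $J(z_n)\le K$ and $\|e\|=1$.*

(i) *For $\sigma>2$, we have $V_\sigma(\langle z_n,e\rangle)^\sigma\le K^{\sigma/2}\sum_{l\ge1}l^{-\sigma/2}$.*

(ii) *For each bounded linear $\Phi:H\to\mathbb R^d$, we have $N_\varepsilon(\Phi z_n)\le2\pi K\|\Phi\|_{\rm HS}^2/\varepsilon^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof* Fix a system (2.1) with increments $\Delta_l$. The $l$th largest of the numbers $|\langle\Delta_k,e\rangle|$ is at most $\sqrt{K/l}$. This proves (i). It also gives $\sum_l|\langle\Delta_l,w\rangle|\le2\sqrt{KN}\|w\|$ for all $w\in H$. Take $w=\Phi^*g$ with $g$ standard Gaussian in $\mathbb R^d$. Taking expectations yields

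$$\sqrt{2/\pi}\sum_l\|\Phi\Delta_l\|\le2\sqrt{KN}\,\|\Phi\|_{\rm HS},$$

which proves (ii). □

## 3 Parallel, cyclic and mixed iterative algorithms

Lemma 2.1(ii) requires the orbit to move essentially towards each of its later points. With self-adaptive steps or cyclic control the residuals are not monotone, and this is not available directly. The following criterion needs no monotonicity.

**Theorem 3.1** *Let $\{z_n\}\subset H$ have diameter at most $D$. Suppose that $a_n,b_n\ge0$, that $E=\sum_na_nb_n<\infty$, and that*

$$\|z_{n+1}-z_k\|^2\le\|z_n-z_k\|^2+a_nb_k\qquad\text{for all }n,k.\tag{3.1}$$

*Then $J(z_n)\le12D^2+448E$.*

*Proof* It suffices to consider $z_0,\dots,z_M$. Adding a small constant to the $b_k$ and letting it tend to zero at the end, we may assume $b_k>0$. Round each $b_k$ up to an integer power of $2$. Then (3.1) still holds, and $\sum a_nb_n\le2E$.

*Step 1: a tree of intervals.* Let $I_k\subset\{0,\dots,M\}$ be the longest interval starting at $k$ such that $b_n>b_k$ for all $n\in I_k\setminus\{k\}$. If $c\in I_k$, then $I_c\subset I_k$. Hence $I_k\setminus\{k\}$ is partitioned into consecutive intervals $I_{c_1},I_{c_2},\dots$, where $c_1=k+1$ and $c_{i+1}=1+\max I_{c_i}$. Call the $c_i$ the children of $k$. By maximality,

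$$b_{c_1}\ge b_{c_2}\ge\cdots.\tag{3.2}$$

Add a root with interval $\{0,\dots,M\}$, whose children are defined in the same way from $c_1=0$. Every index is then the child of exactly one node. (This is a form of the Cartesian tree of $\{b_n\}$.)

Put $s_k=b_k\sum_{n\in I_k}a_n$. Summing (3.1) gives

$$\|z_n-z_k\|^2\le s_k\qquad(n\in I_k).\tag{3.3}$$

For fixed $n$, the numbers $b_k$ with $n\in I_k$ are distinct powers of $2$ not exceeding $b_n$. Therefore

$$\Sigma:=\sum_{k=0}^Ms_k\le2\sum_na_nb_n\le4E.\tag{3.4}$$

*Step 2: the children of one node.* For $i<j$, (3.1) and (3.2) give

$$\|z_{c_{i+1}}-z_{c_j}\|^2-\|z_{c_i}-z_{c_j}\|^2\le b_{c_j}\sum_{n\in I_{c_i}}a_n\le s_{c_i}.$$

Thus Lemma 2.1(ii) applies to $\{z_{c_i}\}$ with $V=\sum_is_{c_i}$. The squared diameter of this sequence is at most $4s_k$ for the node $k$, by (3.3), and at most $D^2$ for the root. Summing over all nodes, we obtain

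$$\sum_{\text{nodes}}J(z_{c_i})\le3D^2+12\Sigma+4\Sigma.\tag{3.5}$$

*Step 3: counting.* Fix a unit vector $e$ and a system (2.1) of $N$ pairs $(m,n)$ with $|\langle z_n-z_m,e\rangle|\ge\varepsilon$. Call an index $k$ large if $s_k>\varepsilon^2/16$. Call a pair exceptional if, for some large $k$, either $m=k$ or exactly one of $m,n$ lies in $I_k$. The pairs do not overlap, so each large index accounts for at most three of them. Hence at most $48\Sigma/\varepsilon^2$ pairs are exceptional.

Assign each remaining pair to the deepest node whose interval contains both $m$ and $n$. This node is not $m$, since otherwise $m$ would be large by (3.3). Thus $m\in I_c$ and $n\in I_{c'}$ for two of its children $c<c'$. Neither child is large, so (3.3) gives

$$|\langle z_{c'}-z_c,e\rangle|\ge\varepsilon/2.$$

The pairs $(c,c')$ belonging to one node are again ordered as in (2.1). By (3.5), their total number is at most $4(3D^2+16\Sigma)/\varepsilon^2$. Altogether $N\varepsilon^2\le12D^2+112\Sigma$, and (3.4) completes the proof. □

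To apply the criterion, define for $w=(x,y)$

$$g_n(w)=\Bigl(\sum_i\alpha_n^id(x,C_i)^2+\sum_j\beta_n^jd(y,Q_j)^2+\|Gw\|^2\Bigr)^{1/2},\qquad\psi_n=g_n(z_n).$$

The next lemma extends the basic estimate of [2] from solutions to arbitrary reference points.

**Lemma 3.1** *Under* (A1) *and* (A2), *every $w\in H_1\times H_2$ satisfies*

$$\|z_{n+1}-w\|^2\le\|z_n-w\|^2-2\delta\tau_n\psi_n^2+2\tau_n\psi_ng_n(w).\tag{3.6}$$

*Moreover, $\{z_n\}$ has diameter at most $2R$, and*

$$\sum_n\tau_n\psi_n^2\le\frac{R^2}{2\delta},\qquad\|z_{n+1}-z_n\|\le\sqrt2\,\psi_n.\tag{3.7}$$

*Proof* For a closed convex set $C$, the inequality $\langle x-P_Cx,P_Cx-P_Cx'\rangle\ge0$ gives

$$\langle x-P_Cx,x-x'\rangle\ge d(x,C)^2-d(x,C)\,d(x',C).$$

Also $\langle Gz_n,Gz_n-Gw\rangle\ge\|Gz_n\|^2-\|Gz_n\|\|Gw\|$. Adding these inequalities with their weights and using Cauchy–Schwarz, we get

$$\langle(u_n,v_n),z_n-w\rangle\ge\psi_n^2-\psi_ng_n(w).$$

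By convexity of the squared norm and (A2),

$$\tau_n\|(u_n,v_n)\|^2\le2\tau_n\bigl(\psi_n^2-\|Gz_n\|^2+\|G^*Gz_n\|^2\bigr)\le2(1-\delta)\psi_n^2.$$

Expanding $\|z_{n+1}-w\|^2$ proves (3.6). Since $\tau_n\le1$, the bound on $\|z_{n+1}-z_n\|$ follows as well. For the other assertions take $w=P_Sz_0$, for which $g_n(w)=0$. □

**Theorem 3.2** *Under* (A1)–(A3), *the parallel algorithm satisfies*

$$N_\varepsilon(\langle z_n,e\rangle)\le\frac{500\sqrt\kappa}{\delta}\,\frac{R^2}{\varepsilon^2}\qquad(\varepsilon>0,\ \|e\|=1).$$

*Proof* By (A3), $g_n(z_k)\le\sqrt\kappa\,\psi_k$. Hence (3.6) gives (3.1) with $a_n=2\sqrt\kappa\,\tau_n\psi_n$ and $b_k=\psi_k$. By (3.7), $E\le\sqrt\kappa R^2/\delta$. Apply Theorem 3.1 with $D=2R$. □

For example, fixed weights and $\tau_n=\frac12\min\{1,\rho_n\}$ give $N_\varepsilon\le1000R^2/\varepsilon^2$ for every consistent MSEP.

**Theorem 3.3** *Assume* (A1)–(A3) *and $\tau_n\ge\underline\tau>0$. For the cyclic or a mixed algorithm, let $q$ be the largest number of sets in a family treated cyclically. Then*

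$$N_\varepsilon(\langle z_n,e\rangle)\le\frac{1100}{\delta}\sqrt{\frac\kappa{\underline\tau}}\;\frac{qR^2}{\varepsilon^2}\qquad(\varepsilon>0,\ \|e\|=1).$$

*Proof* Put $b_k=\psi_k+\dots+\psi_{k+q-1}$. If $\{C_i\}$ is treated cyclically, each $C_i$ is used at some time $l\in[k,k+q-1]$. By (3.7),

$$d(x_k,C_i)\le\|z_k-z_l\|+\psi_l\le\sqrt2\,b_k.$$

The same holds for $\{Q_j\}$. Thus each cyclic family contributes at most $2b_k^2$ to $g_n(z_k)^2$, and the other terms contribute at most $\kappa\psi_k^2$ in total. So $g_n(z_k)\le\sqrt{5\kappa}\,b_k$, and (3.1) holds with $a_n=2\sqrt{5\kappa}\,\tau_n\psi_n$. By Cauchy–Schwarz and (3.7),

$$E\le2\sqrt{5\kappa}\,q\Bigl(\sum_n\tau_n\psi_n^2\Bigr)^{1/2}\Bigl(\sum_n\psi_n^2\Bigr)^{1/2}\le\sqrt{\frac{5\kappa}{\underline\tau}}\,\frac{qR^2}\delta.$$

Apply Theorem 3.1. □

Lemma 2.3 now gives the following.

**Corollary 3.1** *In the setting of Theorem 3.2 or 3.3, write the bound as $K/\varepsilon^2$. Then $V_\sigma(\langle z_n,e\rangle)<\infty$ for all $e$ and all $\sigma>2$. If $H_1\times H_2$ has finite dimension $d$, the fluctuations in norm satisfy $N_\varepsilon(z_n)\le2\pi dK/\varepsilon^2$.*

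## 4 Sharpness of the bounds

All examples in this section use $\tau_n=1/2$ and have $\rho_n\ge1$. They therefore satisfy both (A2) and the step-size rule of [2].

### 4.1 The parallel algorithm

We first construct an oscillating polygon and then make the algorithm follow it. Call $w_0,\dots,w_L$ an *admissible chain* if consecutive points are distinct and

$$\langle w_{j+1}-w_j,\,w_k-w_{j+1}\rangle\ge0\qquad(j<k).\tag{4.1}$$

**Lemma 4.1** *Let $M\ge1$ and $\varepsilon_m=3^{-m}/10$. In some Euclidean space there are an admissible chain of unit vectors and a unit vector $e$ such that, successively for $m=0,\dots,M-1$, the numbers $\langle w_j,e\rangle$ go from $0$ to $\sin\varepsilon_m$ and back $9^m$ times.*

*Proof* Define $\theta(t)=\varepsilon_m\sin^2(9^m\pi t)$ on $[m,m+1]$. Then $\theta\in C^1[0,M]$, and $\varepsilon_m|\theta'|\le\pi/100$ on $[m,m+1]$. Put $\Lambda=\max|\theta'|$.

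For $0<b\le1/2$, let $\mu$ be the probability measure on $\mathbb R$ with density $(1+b)/[\pi(1+\omega^2)(1+b^2\omega^2)]$. In $L^2(\mu;\mathbb C)$, regarded as a real space, let $\xi(t)$ be the function $\omega\mapsto\exp(it\omega)$. Since $\mu$ has a finite second moment, $\xi$ is a $C^1$ curve of unit vectors with $\xi'\ne0$. Partial fractions give, for $x=s-t\ge0$,

$$\langle\xi(t),\xi(s)\rangle=k(x):=\frac{\exp(-x)-b\exp(-x/b)}{1-b}.$$

We have $0\le k(x)\le2\exp(-x)$, $|k'(x)|\le2$ and

$$-k'(x)\ge\exp(-x)\bigl(1-\exp(-x/(2b))\bigr)\ge0.39\exp(-x)\min\{1,x/b\}.$$

Consider the curve of unit vectors $\gamma(t)=(\cos\theta(t)\,\xi(t),\ \sin\theta(t))$. It satisfies $\gamma'\neq0$ and $\langle\gamma',\gamma\rangle=0$. For $x=s-t>0$,

$$\langle\gamma'(t),\gamma(s)-\gamma(t)\rangle=-k'(x)\cos\theta(t)\cos\theta(s)+\theta'(t)Z,\tag{4.2}$$

where $Z=\cos\theta(t)\sin\theta(s)-k(x)\sin\theta(t)\cos\theta(s)$. The first term is at least $\frac13\exp(-x)\min\{1,x/b\}$.

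If $t\in[m,m+1]$ and $s\in[m+l,m+l+1]$, then $x\le l+1$, so $\theta(s)\le3^{-l}\varepsilon_m\le3\varepsilon_m\exp(-x)$. Hence $|Z|\le5\varepsilon_m\exp(-x)$ and $|\theta'(t)Z|\le\frac\pi{20}\exp(-x)$. Thus (4.2) is positive for $x\ge b$.

We can also write

$$Z=\sin(\theta(s)-\theta(t))+(1-k(x))\sin\theta(t)\cos\theta(s),$$

so that $|\theta'(t)Z|\le\Lambda(\Lambda+2)x$. If $b$ is small enough, (4.2) is therefore positive for $0<x<b$ too. Fix such a $b$.

The divided difference $\gamma[t,s]=\int_0^1\gamma'(t+u(s-t))\,du$ is continuous. We have shown that $\langle\gamma[t,t],\gamma[t,s]\rangle>0$ on the compact set $0\le t\le s\le M$. By uniform continuity, for all small $h>0$,

$$\langle\gamma[t-h,t],\gamma[t,s]\rangle>0\qquad(h\le t\le s\le M).$$

Choose such an $h$ for which $1/(2\cdot9^Mh)$ is an integer. Take $w_j=\gamma(jh)$ and $e=(0,1)$, and restrict to the span of these vectors. □

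The next construction uses a hyperplane and a nearly flat epigraph, as in [6, 7].

**Lemma 4.2** *Let $w_0,\dots,w_L\in H$ be an admissible chain, let $Y=H\times\{0\}$, and let $\eta>0$. There are a polyhedron $C\subset H\times\mathbb R$ containing $(w_L,0)$ and times $0=n_0<\dots<n_L$ with the following property. For the orbit of $T=\frac12(P_C+P_Y)$ from $x_0=(w_0,0)$, both $x_{n_j}$ and $\bar x_{n_j}$ are within $\eta$ of $(w_j,0)$ for every $j$.*

*Proof* For $j<L$ put $\ell_j(w)=\langle w_{j+1}-w_j,w_{j+1}-w\rangle$. With slopes $1=\lambda_0\ge\lambda_1\ge\dots>0$ to be chosen, let

$$D_j=\{(w,t):t\ge\lambda_j\ell_j(w)\},\qquad C=\bigcap_{j<L}D_j,\qquad T_j=\tfrac12(P_{D_j}+P_Y).$$

By (4.1), $(w_L,0)\in C$.

Consider the vertical plane through $(w_j,0)$ and $(w_{j+1},0)$. In this plane let $K_j$ be the acute circular sector with vertex $(w_{j+1},0)$, one side ending at $(w_j,0)$, and the other side above it on $\partial D_j$. On $K_j$, the maps $P_Y$ and $P_{D_j}$ are the orthogonal projections onto the two sides. Hence $T_jK_j\subset K_j$ and $T_j^n(w_j,0)\to(w_{j+1},0)$. Moreover, $K_j\subset[w_j,w_{j+1}]\times[0,\infty)$, so (4.1) gives $K_j\subset D_i$ for $i<j$.

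Let $c$ bound all $|\ell_k|$ on the convex hull of the chain. For $\xi\in K_j$ and $\xi'=P_{D_j}\xi$, we then have $\xi'+(0,c\lambda_{j+1})\in C$, where $\lambda_L=0$. Since $C\subset D_j$,

$$\|P_C\xi-\xi'\|^2\le\|P_C\xi-\xi\|^2-\|\xi'-\xi\|^2\le(\|\xi'-\xi\|+c\lambda_{j+1})^2-\|\xi'-\xi\|^2.$$

Thus $\sup_{K_j}\|T-T_j\|\to0$ as $\lambda_{j+1}\to0$, uniformly in the later slopes.

Define $\xi_{n_j}=(w_j,0)$ and $\xi_n=T_j^{\,n-n_j}(w_j,0)$ for $n_j<n<n_{j+1}$, choosing the parameters inductively. Given $n_j$ and $\lambda_j$, take $n_{j+1}$ so large that

$$\|T_j\xi_{n_{j+1}-1}-(w_{j+1},0)\|\le\frac\eta{4L},\qquad\|\bar\xi_{n_{j+1}}-(w_{j+1},0)\|\le\frac\eta2.$$

Then take $\lambda_{j+1}$ so small that $(n_{j+1}-n_j)\sup_{K_j}\|T-T_j\|\le\eta/(4L)$. This is automatic for $j=L-1$.

It follows that $\sum_{n<n_L}\|\xi_{n+1}-T\xi_n\|\le\eta/2$. Since $T$ is nonexpansive, $\|x_n-\xi_n\|\le\eta/2$ for all $n\le n_L$. Both assertions follow. □

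**Theorem 4.1** *Consider Algorithm 2.1 with $p=r=1$ and $\tau_n=1/2$.*

(i) *For every $0<\varepsilon\le1/40$ there are a consistent finite-dimensional instance with $R\le1$ and a unit vector $e$ such that $N_\varepsilon(\langle z_n,e\rangle)\ge1/(7200\varepsilon^2)$.*

(ii) *There is a consistent instance for which $V_2(\langle z_n,e\rangle)=\infty$ for a dense $G_\delta$ set of vectors $e$.*

*In these instances the iteration map is nonexpansive, and both statements also hold for $\bar z_n$.*

*Proof* Apply Lemma 4.2 to the chain of Lemma 4.1. Take $H_1=H\times\mathbb R$, $C_1=C$, $A(w,t)=t$, $Q_1=H_2=H_3=\mathbb R$, $B=0$ and $y_0=0$. Then $A^*A=I-P_Y$, so the algorithm reads $x_{n+1}=Tx_n$, $y_n=0$.

Scale $C$ and $x_0$ by $1/2$, so that $R\le1$. If $\eta$ is small, both $\langle z_n,e\rangle$ and $\langle\bar z_n,e\rangle$ make $2\cdot9^m$ changes of size at least $3^{-m}/40$, successively for $m=0,\dots,M-1$.

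For (i), take the largest $m$ with $3^{-m}/40\ge\varepsilon$, and $M=m+1$. Then $3^m>1/(120\varepsilon)$, which gives the bound.

For (ii), note that $V_2^2\ge M/800$ in the instance above. Take the Hilbert direct sum over $k\ge1$ of the instances with $M=16^k$, scaling the sets and initial points by $2^{-k}$. The sum is consistent and the algorithm acts componentwise. The map $e\mapsto V_2(\langle z_n,e\rangle)$ is a supremum of continuous seminorms and is unbounded on the unit ball. By the Banach–Steinhaus theorem it is infinite on a dense $G_\delta$ set. The same argument applies to $\bar z_n$. □

Repeating the sets gives the same examples for all $p$ and $r$.

**Remark 4.1** The linear dependence on $d$ in Corollary 3.1 is also necessary. Following Hundal [6], join orthonormal vectors $e_1,\dots,e_d$ by consecutive quarter circles, and project $e_1$ successively onto the rays through a fine subdivision of this path. Each $w_{j+1}-w_j$ is orthogonal to $w_{j+1}$ and has nonnegative inner product with all later points. The chain is therefore admissible, and it passes close to every $e_i$. Lemma 4.2 gives an orbit in $\mathbb R^{d+1}$ with $R\le2$ and $N_1(x_n)\ge d-1$.

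### 4.2 The cyclic and mixed algorithms

**Theorem 4.2** *Suppose that a family of $q\ge2$ sets is treated cyclically and $\tau_n=1/2$. For every $0<\varepsilon\le1/40$ there are a consistent instance with $R\le1$ and a unit vector $e$ such that*

$$N_\varepsilon(\langle z_n,e\rangle)\ge\Bigl\lfloor\frac q{3840\,\varepsilon^2}\Bigr\rfloor.$$

*Proof* By symmetry, let the family be $\{C_i\}$. Take $A=B=0$, $Q_j=H_2$, and $H_1=\mathbb C^2$ regarded as a real space. Put

$$a=2\varepsilon,\qquad\omega=\exp(2\pi i/q),\qquad c=a^2\omega+1-a^2,\qquad s=1-|c|.$$

Then $0<s\le1-|c|^2\le40a^2/q^2\le1/40$. The polynomial $\lambda^2-\frac32|c|\lambda+\frac12$ is positive at $1$ and equals $27s^2-\frac32s<0$ at $1-6s$. Let $\lambda\in(1-6s,1)$ be a root, and set

$$x_n=(\lambda\bar c/|c|)^n\bigl(a\omega^n,\sqrt{1-a^2}\bigr),\qquad\xi_n=2x_{n+1}-x_n.$$

The complex line $\mathbb C\xi_n$ depends only on $n\bmod q$; call it $C_{i(n)}$. The Hermitian product of $x_{n+1}$ and $x_n$ is $\lambda^{2n+1}|c|$. Hence that of $x_n-\xi_n$ and $\xi_n$ is

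$$-4\lambda^{2n}\bigl(\lambda^2-\tfrac32|c|\lambda+\tfrac12\bigr)=0.$$

Thus $P_{C_{i(n)}}x_n=\xi_n$, and $\{x_n\}$ is the orbit of the algorithm. All the lines contain $0$, so $R\le1$.

For $n\le q^2/(480a^2)$ we have $\lambda^n\ge1-6sn\ge1/2$. Also

$$0\le\arg c\le\frac{a^2}{1-2a^2}\cdot\frac{2\pi}q\le\frac\pi q.$$

So at each step the first coordinate of $x_n$ turns through an angle in $[\pi/q,2\pi/q]$, which is exactly $\pi$ when $q=2$. During any $2q$ steps in the stated range, its real part therefore takes a value at least $a/4$ and a value at most $-a/4$. This gives $\lfloor q/(960a^2)\rfloor$ changes of size $\varepsilon$. □

**Remark 4.2** Growth with $q$ persists if the orbit is observed only at the ends of cycles. Take $a=1/20$. The second coordinate turns through the angle $q\arg c$ per cycle, which tends to $2\pi a^2$ as $q\to\infty$. Its modulus exceeds $0.49$ for $\lfloor5q/6\rfloor$ cycles. For large $q$, its real part thus makes at least a constant multiple of $q$ changes of size $1/4$ along $\{x_{kq}\}$.

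## 5 Fixed-point problems and further applications

We now replace the projections in Algorithm 2.1 by operators $U_i$ and $T_j$, as in [2].

**Proposition 5.1** *Let $H_1=\mathbb R^2$, $p=r=1$, $A=B=0$, $T_1=I$, $\tau_n=1/2$ and $x_0=e=(1,0)$. For every $N$ there are*

(i) *a linear firmly nonexpansive $U_1$ with $F(U_1)=\{0\}$ and $N_1(\langle x_n,e\rangle)\ge N$;*

(ii) *a continuous firmly quasi-nonexpansive $U_1$ with $F(U_1)=\{0\}$ and $N_1(\langle\bar x_n,e\rangle)\ge N$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For continuous $\theta:[0,\infty)\to(0,1]$ put $U_1x=\frac12(1+\exp(i\theta(|x|)))x$. Then $F(U_1)=\{0\}$ and $\langle U_1x,x-U_1x\rangle=0$. If $\theta$ is constant, $2U_1-I$ is a rotation, so $U_1$ is firmly nonexpansive.

One step multiplies $x_n$ by $(3+\exp(i\theta))/4$, where $\theta=\theta(|x_n|)$. This number has argument $\theta/4+O(\theta^2)$ and modulus $1-O(\theta^2)$, strictly below $1$. The moduli $|x_n|$ are distinct, so $\theta$ can be prescribed separately at finitely many steps. Thus any finite list of positive turning angles with a sufficiently small sum of squares is realized by an orbit with $|x_n|\ge0.9$ throughout.

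For (i), use $NL$ angles equal to $\pi/L$, with $L$ large. For (ii), insert after each half-turn a run of steps with negligible total angle, long enough to bring the mean within $0.1$ of the current point. □

For nonexpansive mappings, averaging restores the bound.

**Theorem 5.1** *Let $T$ be a nonexpansive self-map of a subset of $H$ with a fixed point $x^*$. Put $x_n=T^nx_0$ and $R=\|x_0-x^*\|$. Then*

$$N_\varepsilon(\langle\bar x_n,e\rangle)\le30R^2/\varepsilon^2\qquad(\varepsilon>0,\ \|e\|=1).$$

*The order in $\varepsilon$ is optimal, and $V_2(\langle\bar x_n,e\rangle)$ can be infinite.*

*Proof* Assume $x^*=0$ and fix $m$. As in the usual proofs of Baillon's theorem, consider

$$f(n)=\frac1{m+1}\sum_{k=0}^m\|x_n-x_k\|^2=\|x_n\|^2-2\langle x_n,\bar x_m\rangle+\text{const}.$$

Since $\|x_{n+1}-x_{k+1}\|\le\|x_n-x_k\|$, we have $f(n+1)-f(n)\le4R^2/(m+1)$. Also $0\le f\le4R^2$, so $f$ has variation at most $12R^2$ on $\{0,\dots,m\}$.

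The sequence $\|x_n\|^2$ is nonincreasing. Hence $2\langle x_n,\bar x_m\rangle$, $n\le m$, has variation at most $13R^2$. By Lemma 2.2, so does $2\langle\bar x_n,\bar x_m\rangle$. Lemma 2.1(i) gives $J(\bar x_n)\le4R^2+26R^2$. The last assertion follows from Theorem 4.1. □

**Corollary 5.1** *For a consistent MSECFP with firmly nonexpansive $U_i,T_j$, the parallel algorithm with fixed weights and a constant step $0<\tau\le\min\{1,\|G\|^{-2}\}$ satisfies $J(\bar z_n)\le30R^2$.*

*Proof* Put $U(x,y)=(\sum_i\alpha^iU_ix,\sum_j\beta^jT_jy)$. The iteration map is the average of the nonexpansive maps $I-2\tau(I-U)$ and $I-2\tau G^*G$. □

The method also covers other standard algorithms used for (1.1). Weak convergence in (iv) below was proved by Jang and Ryu [19] and by Boţ, Fadili and Nguyen [20]. We borrow their idea of subtracting the energies attached to two reference points.

**Theorem 5.2** *In each case below, suppose that a solution exists at distance $R$ from $x_0$.*

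(i) *Cyclic projections onto $p$ closed convex sets satisfy $J(x_n)\le1000pR^2$.*

(ii) *The proximal point method for a proper lower semicontinuous convex function satisfies $J(x_n)\le12R^2$. So does its subgradient flow, sampled at any increasing times.*

(iii) *Let $f$ be continuous and convex, and $x_{n+1}=x_n-\tau_n\zeta_n$ with $\zeta_n\in\partial f(x_n)$ and $\tau_n\ge0$. Under the Polyak-type condition $\tau_n\|\zeta_n\|^2\le(2-\delta)(f(x_n)-\min f)$, where $0<\delta<2$, we have $J(x_n)\le1000R^2/\delta$.*

(iv) *Let $f=f_1+f_2$, where $f_1$ is convex with $L$-Lipschitz gradient and $f_2$ is proper, lower semicontinuous and convex. Put $t_0=0$, $v_0=x_0$, and let $t_k\ge1$ solve $t_k^2-t_k=t_{k-1}^2$. The accelerated method* [21]

$$y_k=\Bigl(1-\frac1{t_k}\Bigr)x_{k-1}+\frac{v_{k-1}}{t_k},\quad x_k=\operatorname{prox}_{f_2/L}\Bigl(y_k-\frac{\nabla f_1(y_k)}L\Bigr),\quad v_k=t_kx_k-(t_k-1)x_{k-1}$$

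*satisfies $J(x_k)\le16R^2$.*

*Proof* (i) With $d_n=\|x_{n+1}-x_n\|$, the projection inequality in Lemma 3.1 gives

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-d_n^2+2d_n\,d(w,C_{i(n)}).$$

Hence $\sum d_n^2\le R^2$. Theorem 3.1 applies with $a_n=2d_n$, $b_k=d_k+\dots+d_{k+p-1}$, $D=2R$ and $E\le2pR^2$.

(ii) The function values are nonincreasing. The subgradient inequality therefore gives the known self-contraction property $\|x_{i+1}-x_j\|\le\|x_i-x_j\|$ for $i<j$ (see [15]). Apply Lemma 2.1(ii) with $V=0$ and $D=2R$.

(iii) Assume $\min f=0$. Then

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\delta\tau_nf(x_n)+2\tau_nf(w).$$

Apply Theorem 3.1 with $a_n=2\tau_n$, $b_k=f(x_k)$, $D=2R$ and $E\le2R^2/\delta$.

(iv) Assume that the given minimizer is $0$ and $f(0)=0$. The proximal gradient inequality [21, Lemma 2.3], valid in any Hilbert space, states that

$$f(x_k)+\tfrac L2\|x_k-u\|^2\le f(u)+\tfrac L2\|y_k-u\|^2\quad\text{for all }u.$$

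Take $u=(1-1/t_k)x_{k-1}+w/t_k$ and use convexity. For every $w$ with $f(w)<\infty$, this shows that

$$\mathcal E_k(w)=\tfrac2Lt_k^2\bigl(f(x_k)-f(w)\bigr)+\|v_k-w\|^2$$

is nonincreasing in $k$, where $\mathcal E_0(w)=\|x_0-w\|^2$. For $w=0$ we obtain $\|v_k\|\le R$ and $\frac2Lt_k^2f(x_k)\le R^2$. Since $x_k=(1-1/t_k)x_{k-1}+v_k/t_k$, also $\|x_k\|\le R$. For $m\ge1$,

$$2\langle v_k,x_m\rangle=\mathcal E_k(0)-\mathcal E_k(x_m)-\tfrac2Lt_k^2f(x_m)+\|x_m\|^2.$$

On $0\le k\le m$ the first three terms are monotone. Their variations are at most $R^2$, $4R^2$ and $R^2$, where the second bound uses $\mathcal E_m(x_m)\ge0$. By Lemma 2.2, $2\langle x_k,x_m\rangle$, $k\le m$, has variation at most $6R^2$. Lemma 2.1(i) gives $J(x_k)\le4R^2+12R^2$. □

## 6 Results and discussion

The three classes of operators considered in [2] behave differently. For projections, the iterates satisfy a uniform fluctuation bound under the assumptions of Section 3. For firmly nonexpansive operators the iterates need not, but the means of the parallel algorithm with constant parameters do. For firmly quasi-nonexpansive operators, even the means need not.

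Our bounds limit how often a measurement changes, not when its last change occurs, so they are not stopping rules. They do give explicit metastability: if $J(z_n)\le K$, then among any $\lfloor K/\varepsilon^2\rfloor+1$ consecutive time windows, of arbitrary lengths, there is one on which a given unit functional varies by less than $\varepsilon$. The orders in $\varepsilon$ and $q$ in Theorems 3.2 and 3.3 are optimal. We make no such claim for the numerical constants or for the dependence on $\delta$, $\kappa$ and $\underline\tau$.

## 7 Conclusion

Under (A1)–(A3), the worst-case number of $\varepsilon$-fluctuations of a unit functional along the parallel algorithm for the MSEP has order $R^2/\varepsilon^2$, independently of the dimension, the number of sets and the operator norms. With step sizes bounded below, cyclic control over $q$ sets multiplies this order by $q$. The critical variation exponent is $2$, as it is for martingales, and the same exponent governs Baillon's nonlinear ergodic theorem.
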